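# One more observation: the simple oracle with a replicate bounds the risk in the compound decision problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two oracles serve as benchmarks in the compound decision problem. Both know the parameters up to their order. One estimates each parameter from its own observation, while the other uses the whole sample, and only the second gives a lower bound. We ask what the rest of the sample is worth to the second oracle, measured in replicates of an observation. For normal means it is worth at least $1/(n-1)$ and at most one replicate, for every $n$ and every parameter vector. Both values are approached at every nonconstant vector.

Thus the simple oracle gives a valid lower bound once its noise variance is halved. It follows that the permutation oracle can at best square the risk of the simple one, up to a logarithmic factor that we determine. For arbitrary distributions, one replicate brings the simple oracle within a factor of two of the permutation oracle.

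*Keywords:* Compound decision, Empirical Bayes, Oracle, Permutation invariance, Minimax.

## 1. Introduction

Let $Y_a=\vartheta_a+\sigma Z_a$, $a\in[n]=\{1,\dots,n\}$, where $n\ge2$, the $Z_a$ are independent standard normal, and $\vartheta_{[n]}=(\vartheta_1,\dots,\vartheta_n)$ is a fixed real vector. The risk of a rule $\hat\vartheta_{[n]}$ is

$$\frac1n\sum_{a=1}^n E(\hat\vartheta_a-\vartheta_a)^2 .$$

We put no restriction on $\vartheta_{[n]}$.

A rule is *simple* if $\hat\vartheta_a=\delta(Y_a)$ for a single function $\delta$. It is *permutation invariant* if $\hat\vartheta_a=T(Y_a;Y_{-a})$, where $Y_{-a}$ lists the other observations and $T$ is symmetric in them. Write $R_S(\sigma^2)$ and $R_P(\sigma^2)$ for the smallest risks at $\vartheta_{[n]}$ in these two classes. They are the risks of the Simple Oracle and the Permutation Oracle. The first is the Bayes risk for one observation when the prior is the empirical distribution $\mathbb G_n$ of the parameters. The second is the Bayes risk when the prior is uniform over the permutations of $\vartheta_{[n]}$; cf. Robbins (1951), Greenshtein and Ritov (2009), Weinstein (2021).

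Empirical Bayes rules, among them the nonparametric maximum likelihood rule, are usually compared with $R_S$; see Jiang and Zhang (2009). Ritov (2023) objects that these rules are not simple, so $R_S$ is not a lower bound for them. He illustrates the point with a sample of size two and with a model of many small, distant clusters. His remedy is a game in which Nature may randomize $\mathbb G_n$ subject to its expectation. If Nature must keep $\mathbb G_n$ fixed, the value of the game is $R_P$, which involves a sum over $n!$ permutations.

Earlier comparisons of the oracles give conditions under which $R_S-R_P$ is small. They start with Hannan and Robbins (1955) and Hannan and Huang (1972). For $\sigma=1$ and $|\vartheta_a|\le c$, Greenshtein and Ritov (2009) proved that the difference is $O(1/n)$. The sharpest bounds we know of are those of Liang and Han (2026), who show that replacing $R_S$ by $R_P$ in a regret bound costs $O\big(n^{-1}\min\{c^4,\,c\log^{3/2}n\}\big)$. Closest in spirit to this note is an argument of Han and Niles-Weed (2024). In a sparse example, they bound $R_P$ from below by the simple risk at a slightly larger signal-to-noise ratio, less an error term.

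These results are excellent for a large sample of bounded parameters. They give no lower bound on $R_P$ when their error term exceeds $R_S$, as happens with distant clusters or with a fixed sample and little noise. In such cases the oracles really differ, and $R_S/R_P$ is unbounded.

We therefore ask a different question. *How much more data does the Simple Oracle need in order to be a true lower bound?* The answer is one more observation on each parameter:

$$R_S\Big(\frac{\sigma^2}{2}\Big)\ \le\ R_P(\sigma^2)\ \le\ R_S\Big(\frac{n-1}{n}\,\sigma^2\Big).$$

The right inequality is elementary. The left one is our main result.

The note makes four contributions. (i) We prove these inequalities, which have no conditions and no error term. (ii) We show that neither variance can be improved, at any nonconstant $\vartheta_{[n]}$. (iii) We find, up to a constant, how small $R_P$ can be for a given $R_S$. (iv) We prove the left inequality, with a factor $1/2$, for arbitrary distributions.

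## 2. A replicate for the Simple Oracle in the normal problem

By scaling we may take $\sigma=1$. Rules may be assumed bounded, since projecting on the convex hull of the parameters does not increase the risk. Put

$$q_b(u)=\frac{e^{-(u-\vartheta_b)^2}}{\sum_{j} e^{-(u-\vartheta_j)^2}},\qquad \delta(u)=\sum_b\vartheta_b\,q_b(u).$$

Then $\delta$ is the rule of the Simple Oracle when the noise variance is $1/2$. If $U_a\sim N(\vartheta_a,1/2)$, the orthogonality of a posterior mean to its error gives

$$nR_S(1/2)=\sum_a E\big(\delta(U_a)-\vartheta_a\big)^2=-\sum_a\vartheta_a\,E\big(\delta(U_a)-\vartheta_a\big). \tag{1}$$

For $b\ne a$, the reflected observation $\vartheta_a+\vartheta_b-Y_b$ is an independent replicate of $Y_a$. Its average with $Y_a$ is

$$U_{ab}=\frac{Y_a-Y_b+\vartheta_a+\vartheta_b}{2}=\vartheta_a+\frac{Z_a-Z_b}{2}\ \sim\ N(\vartheta_a,1/2).$$

We imitate the error $\delta(u)-\vartheta_a=\sum_{b\ne a}(\vartheta_b-\vartheta_a)q_b(u)$, using a different replicate in each term:

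$$\psi_a=\sum_{b\ne a}(\vartheta_b-\vartheta_a)\,q_b(U_{ab}).$$

**Proposition 2.1.** *Every bounded permutation invariant rule satisfies*

$$\sum_a E\,(\hat\vartheta_a-\vartheta_a)\psi_a=nR_S(1/2).$$

*Proof.* Since $E\psi_a=E(\delta(U_a)-\vartheta_a)$, by (1) it is enough to show that $\sum_aE\hat\vartheta_a\psi_a=0$. Define

$$\eta_{ab}(x,y)=E\,T\big(x;\,y,Y_{-\{a,b\}}\big). \tag{2}$$

Note that $\eta_{ab}=\eta_{ba}$. Given $(Y_a,Y_b)$, the mean of $\hat\vartheta_a$ is $\eta_{ab}(Y_a,Y_b)$, and the mean of $\hat\vartheta_b$ is $\eta_{ab}(Y_b,Y_a)$.

Let $\varphi$ be the standard normal density and $u=(x-y+\vartheta_a+\vartheta_b)/2$. The terms $(a,b)$ and $(b,a)$ of $\sum_aE\hat\vartheta_a\psi_a$ add up to

$$(\vartheta_b-\vartheta_a)\iint\eta_{ab}(x,y)\Big[q_b(u)\varphi(x-\vartheta_a)\varphi(y-\vartheta_b)-q_a(u)\varphi(x-\vartheta_b)\varphi(y-\vartheta_a)\Big]dx\,dy .$$

The bracket vanishes, because

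$$\frac{q_b(u)}{q_a(u)}=e^{(\vartheta_b-\vartheta_a)(x-y)}=\frac{\varphi(x-\vartheta_b)\varphi(y-\vartheta_a)}{\varphi(x-\vartheta_a)\varphi(y-\vartheta_b)} .\qquad\square$$

We next show that

$$\sum_aE\psi_a^2\le nR_S(1/2). \tag{3}$$

This rests on a deterministic inequality, proved in Appendix A.

**Lemma 2.2.** *Let $x_1,\dots,x_n,\mu\in\mathbb R$ and $\kappa>0$. Put*

$$g(x)=e^{-(x-\mu)^2},\qquad s(x)=\frac{\sinh\kappa x}{\kappa},\qquad d_j=g(x_j)s(x_j),$$

$$\Gamma(x)=\Big(\sum_jx_jd_j\Big)^2-\sum_j(x_j-x)^2d_j^2 .$$

*If $\sum_jd_j=0$, then $\sum_i g(x_i)^{4/3}\,\Gamma(x_i)\ge0$.*

Let $Z',Z''$ be new independent standard normal variables, and put

$$U_a=\vartheta_a+\frac{Z_a-Z'}2,\qquad V_a=\vartheta_a+\frac{Z_a-Z''}2 .$$

Given $Z_a$, the variables $\psi_a$ and $\delta(U_a)-\vartheta_a$ have the same mean, and the terms of $\psi_a$ are independent. Also, $E\operatorname{Var}(F(U_a)\mid Z_a)=\frac12E(F(U_a)-F(V_a))^2$ for any bounded $F$. Hence, by (1),

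$$nR_S(1/2)-\sum_aE\psi_a^2=\frac12\sum_aE\,Q_a(U_a,V_a),$$

where

$$Q_a(u,v)=\Big(\sum_b\vartheta_b\big(q_b(u)-q_b(v)\big)\Big)^2-\sum_b(\vartheta_b-\vartheta_a)^2\big(q_b(u)-q_b(v)\big)^2 .$$

The variables $(U_a+V_a)/2\sim N(\vartheta_a,3/8)$ and $(U_a-V_a)/2\sim N(0,1/8)$ are independent, and $Q_a$ is symmetric in $u,v$. So (3) follows if, for all $w\in\mathbb R$ and $h>0$,

$$\sum_a e^{-\frac43(w-\vartheta_a)^2}\,Q_a(w+h,w-h)\ge0. \tag{4}$$

Define $N>0$ and $t\in\mathbb R$ by the two equations $\sum_je^{-(w-\vartheta_j)^2\pm2h\vartheta_j}=Ne^{\pm2ht}$. Then

$$q_b(w+h)-q_b(w-h)=\frac2N\,e^{-(w-\vartheta_b)^2}\sinh\big(2h(\vartheta_b-t)\big).$$

These differences sum to zero over $b$, so $Q_a$ is unchanged if the coefficients $\vartheta_b$ in its first sum are replaced by $\vartheta_b-t$. Thus (4) is, up to a positive factor, Lemma 2.2 with $x_b=\vartheta_b-t$, $\mu=w-t$ and $\kappa=2h$. This proves (3).

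By Proposition 2.1, the Cauchy–Schwarz inequality and (3),

$$\big(nR_S(1/2)\big)^2\le nR_S(1/2)\sum_aE(\hat\vartheta_a-\vartheta_a)^2$$

for every bounded permutation invariant rule. Therefore $R_P(1)\ge R_S(1/2)$.

In the other direction, the Permutation Oracle knows the average $\bar\vartheta$ of the parameters. It can apply any simple rule to the variables $Y_a-\bar Y+\bar\vartheta\sim N(\vartheta_a,(n-1)/n)$, and the result is permutation invariant. We have proved:

**Theorem 2.3.** *For all $n\ge2$, $\vartheta_{[n]}\in\mathbb R^n$ and $\sigma>0$,*

$$R_S\Big(\frac{\sigma^2}{2}\Big)\ \le\ R_P(\sigma^2)\ \le\ R_S\Big(\frac{n-1}{n}\,\sigma^2\Big).$$

**Remark 2.1.** Since $R_P$ is a Bayes risk, the lower bound applies to every estimator, invariant or not: its risk is at least $R_S(\sigma^2/2)$ at some permutation of $\vartheta_{[n]}$. For an invariant estimator, such as the nonparametric maximum likelihood rule, it holds at $\vartheta_{[n]}$ itself. The bound is a one-dimensional integral.

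**Remark 2.2.** Bounding a Bayes risk through a variable orthogonal to all rules is the method of Weinstein and Weiss (1988). Exchanges of two parameters appear in the proof of Greenshtein and Ritov (2009). They also underlie the lower bounds for planted matchings of Kunisky and Niles-Weed (2022) and Schwengber and Oliveira (2024), which select a set of disjoint exchanges. Here all the exchanges are used together, with the posterior weights $q_b$, and no constant is lost.

## 3. What the other observations are worth

Suppose that $\vartheta_{[n]}$ is not constant. Then $R_S(v)$ is continuous and strictly increasing in $v$. Indeed, its derivative with respect to $1/v$ is minus the expected square of the posterior variance (Guo, Wu, Shamai and Verdú, 2011). So there is a unique $\tau=\tau(\vartheta_{[n]},\sigma)$ such that

$$R_P(\sigma^2)=R_S\Big(\frac{\sigma^2}{1+\tau}\Big).$$

In words, the other $n-1$ observations are worth $\tau$ replicates. Theorem 2.3 says that $1/(n-1)\le\tau\le1$. In particular, $\tau=1$ when $n=2$.

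**Theorem 3.1.** *For every nonconstant $\vartheta_{[n]}$,*

$$\lim_{\sigma\to0}\tau=1,\qquad\lim_{\sigma\to\infty}\tau=\frac1{n-1}.$$

*Proof.* Let $\gamma$ be the smallest gap between distinct parameter values. Consider the invariant rule that matches the sorted observations with the sorted parameters, as in the decoder of Slepian (1965). It makes no error unless $Y_a\ge Y_b$ for some pair with $\vartheta_a<\vartheta_b$. Hence $R_P(\sigma^2)\le Ce^{-\gamma^2/4\sigma^2}$, where $C$ does not depend on $\sigma$.

On the other hand, keep only two terms of $nR_S(v)$, with parameters at distance $\gamma$ and densities $f_a,f_b$. With $\bar\Phi$ the standard normal tail,

$$nR_S(v)\ge\frac{\gamma^2}2\int\min(f_a,f_b)=\gamma^2\,\bar\Phi\Big(\frac{\gamma}{2\sqrt v}\Big).$$

Take $v=\sigma^2/(1+\tau)$ and compare the exponents as $\sigma\to0$. This gives $\liminf(1+\tau)/8\ge1/4$, which with $\tau\le1$ proves the first limit.

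For the second, let $X$ be a bounded random vector with covariance $\Sigma$, observed with independent noise $\sqrt v\,Z$. The posterior is the prior tilted by $\exp\{x\cdot(Z/\sqrt v+X/v)-|x|^2/2v\}$. Thus $\sqrt v\,\big(E(X\mid X+\sqrt vZ)-EX\big)\to\Sigma Z$ as $v\to\infty$, and the left side is bounded in norm by a constant times $1+|Z|$. By dominated convergence, the total Bayes risk is

$$\operatorname{tr}\Sigma-v^{-1}\operatorname{tr}\Sigma^2+o(v^{-1}).$$

Let $V$ be the variance of $\mathbb G_n$. A uniformly permuted copy of $\vartheta_{[n]}$ has covariance $\frac{nV}{n-1}(I-\mathbf 1\mathbf 1^{\top}/n)$. Therefore

$$R_P(v)=V-\frac{n}{n-1}\frac{V^2}{v}+o(v^{-1}),\qquad R_S(v)=V-\frac{V^2}{v}+o(v^{-1}),$$

and $1+\tau\to n/(n-1)$. $\square$

The full replicate may also be needed at a fixed noise level with $n$ large. The following is a version of the cluster example of Ritov (2023).

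**Example 3.1.** Let $n$ be even, and let the parameters be $jL$ and $jL+\gamma$, $j=1,\dots,n/2$. The simple risk for a single pair is

$$\rho_\gamma(v)=\frac{\gamma^2}{4}\,e^{-\gamma^2/8v}\,E\operatorname{sech}\Big(\frac{\gamma Z}{2\sqrt v}\Big),\qquad Z\sim N(0,1).$$

As $L\to\infty$,

$$R_S(v)\to\rho_\gamma(v),\qquad R_P(\sigma^2)\to\rho_\gamma(\sigma^2/2).$$

To see this, note that revealing the cluster of an observation can only help the Simple Oracle. So $R_S(v)\ge\rho_\gamma(v)$, and $R_P(\sigma^2)\ge\rho_\gamma(\sigma^2/2)$ by Theorem 2.3. Conversely, either oracle can assign each observation to the nearest cluster and then use its rule for one pair. The assignment fails with probability exponentially small in $L^2$, and the loss is then $O(n^2L^2)$.

Thus $R_P(\sigma^2)/R_S(\sigma^2/2)\to1$. For fixed $v$ and large $\gamma$ we have $\rho_\gamma(v)\asymp\gamma e^{-\gamma^2/8v}$, so $R_S(\sigma^2)/R_P(\sigma^2)$ can be arbitrarily large.

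In this example $R_P$ is roughly the square of $R_S$. That is the worst case.

**Corollary 3.2.** *Let $\sigma=1$. For all $n$ and all nonconstant $\vartheta_{[n]}$,*

$$R_P\ \le\ R_S\ \le\ 6\sqrt{R_P}\,\Big(\log\frac e{R_P}\Big)^{1/4}.$$

*For every even $n$, the upper bound is attained up to an absolute constant with $R_P$ arbitrarily small.*

*Proof.* Let $\delta$ be as in Section 2 and let $t\ge1$. Consider the simple rule that projects $\delta(y)$ on $[y-t,y+t]$.

On $|Z_a|\le t$ the projection does not increase the error. In that range, the $N(0,1)$ density is at most $2^{-1/2}e^{t^2/2}$ times the $N(0,1/2)$ density. On $|Z_a|>t$ the error is at most $2|Z_a|$. By Theorem 2.3,

$$R_S(1)\le2^{-1/2}e^{t^2/2}R_S(1/2)+4E\big(Z^2;|Z|>t\big)\le2^{-1/2}e^{t^2/2}R_P+16\,t\varphi(t).$$

Since $0<R_P\le1$, we have $\lambda=\log(e/R_P)\ge1$. Take $t^2=\lambda+\frac12\log\lambda$, which is at most $1.2\lambda$. The two terms are then at most $1.2\sqrt{R_P}\,\lambda^{1/4}$ and $4.3\sqrt{R_P}\,\lambda^{1/4}$.

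For the last assertion, take $\gamma$ large and then $L$ large in Example 3.1. Then $R_S\asymp\gamma e^{-\gamma^2/8}$ and $R_P\asymp\gamma e^{-\gamma^2/4}$. $\square$

In short, the oracles can differ by any factor, but they never differ by more than one replicate. At a fixed noise level, along any sequence of problems, one risk tends to zero if and only if the other does.

## 4. The compound decision problem with arbitrary distributions

The argument of Section 2 used the symmetry of the normal law to turn $Y_b$ into a replicate of $Y_a$. In general there is no such transformation, but the conclusion survives with a factor of two.

**The problem:** $Y_1,\dots,Y_n$ are independent, with arbitrary distributions $F_1,\dots,F_n$ on a common measurable space. The targets $\vartheta_1,\dots,\vartheta_n$ are arbitrary points of a Euclidean space, and the loss is the average squared distance. As before, $R_P$ is the smallest risk of a permutation invariant rule. Let $J$ be uniform on $[n]$ and, given $J$, let $X,X'$ be independent with distribution $F_J$. The risk of the Simple Oracle with two observations on each unit is

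$$R_S^{(2)}=E\big|\vartheta_J-E(\vartheta_J\mid X,X')\big|^2 .$$

**Theorem 4.1.** *In every such problem, $R_P\ge\frac12R_S^{(2)}$.*

*Proof.* Let $f_a$ be the density of $F_a$ with respect to $\nu=\sum_aF_a$. Integrals in $x$ and $y$ are with respect to $\nu$. Fix a bounded invariant rule, define $\eta_{ab}$ by (2), and put $\phi_a(x)=E\,T(x;Y_{-a})$.

Given $Y_a$, the variables $\eta_{ab}(Y_a,Y_b)-\phi_a(Y_a)$, $b\ne a$, are centered and independent. They are the projections of $\hat\vartheta_a-\phi_a(Y_a)$ on the functions of the separate $Y_b$, as in Hájek (1968). By Bessel's inequality,

$$\sum_aE|\hat\vartheta_a-\vartheta_a|^2\ge A+B, \tag{5}$$

where

$$A=\sum_aE|\phi_a(Y_a)-\vartheta_a|^2,\qquad B=\sum_{a\ne b}E|\eta_{ab}(Y_a,Y_b)-\phi_a(Y_a)|^2 .$$

Fix $a<b$. Since $\eta_{ab}=\eta_{ba}$, the two terms of $B$ that belong to this pair add up to

$$B_{ab}=\iint f_a(x)f_b(y)\,|\eta_{ab}(x,y)-\phi_a(x)|^2+f_b(x)f_a(y)\,|\eta_{ab}(x,y)-\phi_b(x)|^2 .$$

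Write $H(\alpha,\beta)=\alpha\beta/(\alpha+\beta)$, with $H(0,0)=0$, and put $e(x)=|\phi_a(x)-\phi_b(x)|$. Minimizing the integrand over the value of $\eta_{ab}(x,y)$ gives

$$\begin{aligned}B_{ab}&\ge\iint H\big(f_a(x)f_b(y),\,f_b(x)f_a(y)\big)\,e(x)^2\\&\ge\iint H\big(f_a(x)f_b(y),\,f_b(x)f_a(y)\big)\,e(x)e(y).\end{aligned} \tag{6}$$

The second step holds because the kernel is nonnegative and symmetric in $x,y$.

We now exchange the roles of $f_a(y)$ and $f_b(y)$. For $\alpha,\beta>0$ we have $H(\alpha,\beta)=\sqrt{\alpha\beta}\;k(\log(\alpha/\beta))$, where

$$k(t)=\frac1{2\cosh(t/2)}=\int_{-\infty}^\infty\frac{\cos tu}{2\cosh\pi u}\,du .$$

Define

$$\chi(u)=\int_{\{f_af_b>0\}}e(x)\sqrt{f_a(x)f_b(x)}\;\exp\Big\{iu\log\frac{f_a(x)}{f_b(x)}\Big\}.$$

By Fubini's theorem, the last integral in (6) equals

$$\int\frac{|\chi(u)|^2}{2\cosh\pi u}\,du\ \ge\ \int\frac{\operatorname{Re}\,\chi(u)^2}{2\cosh\pi u}\,du\ =\ \iint H\big(f_a(x)f_a(y),\,f_b(x)f_b(y)\big)\,e(x)e(y).$$

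(Such Fourier comparisons of the sum and the difference of independent copies are classical; see Buja, Logan, Reeds and Shepp, 1994.) Enlarge the denominator of $H$, and use the Cauchy–Schwarz inequality for the vectors $\phi_a-\phi_b$. Summing over the pairs, we get

$$B\ge\sum_{a<b}\iint\frac{f_a(x)f_a(y)f_b(x)f_b(y)}{\sum_jf_j(x)f_j(y)}\,\big(\phi_a(x)-\phi_b(x)\big)\cdot\big(\phi_a(y)-\phi_b(y)\big). \tag{7}$$

Let $\xi$, $\xi'$ and $\zeta$ be obtained from $\phi_J(X)$, $\phi_J(X')$ and $\vartheta_J$ by subtracting their conditional means given $(X,X')$. Under weights $\pi_a$, the covariance of two arrays $u_a,v_a$ is $\sum_{a<b}\pi_a\pi_b(u_a-u_b)\cdot(v_a-v_b)$. So the right side of (7) is $nE\,\xi\cdot\xi'$.

Centering reduces a second moment, so $A\ge nE|\xi-\zeta|^2=nE|\xi'-\zeta|^2$. By (5), the risk of the rule is at least

$$E\Big(\tfrac12|\xi-\zeta|^2+\tfrac12|\xi'-\zeta|^2+\xi\cdot\xi'\Big)=\tfrac12E|\xi+\xi'-\zeta|^2+\tfrac12E|\zeta|^2\ge\tfrac12R_S^{(2)} .\qquad\square$$

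The theorem covers normal vectors of any dimension. It also covers Poisson counts, where a replicate amounts to doubling the exposure.

**Remark 4.1.** Suppose that the loss for one unit is $\|\Psi(\hat\vartheta)-\Psi(\vartheta)\|^2$ for a map $\Psi$ into a Hilbert space. The 0–1 loss and the absolute error are of this form. Then $R_P\ge\frac14R_S^{(2)}$, with both risks computed under that loss. Indeed, apply Theorem 4.1 to the targets $\Psi(\vartheta_a)$, in their linear span. A draw from the posterior given $(X,X')$ is a legitimate randomized action, and its risk is twice the expected posterior variance of $\Psi(\vartheta_J)$.

Some constant is needed in Theorem 4.1, however many replicates are allowed.

**Example 4.1.** Fix $m\ge2$. For $a=0,\dots,m+1$, let $F_a$ be Bernoulli with mean $a/(m+1)$, and let $\vartheta_a=(-1)^a\binom{m+1}{a}$. The likelihood of $m$ observations is a polynomial of degree $m$ in $a$, so its sum against $\vartheta_a$ vanishes. Hence the Simple Oracle with $m$ observations on each unit estimates every target by zero.

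The Permutation Oracle does strictly better with one observation on each unit. With positive probability there is exactly one success, and it must come from unit $m+1$.

To conclude, the Simple Oracle becomes a lower bound when it is given one replicate. This is exact for normal means, and it holds up to a factor of two in every model. We have not determined the best constant in Theorem 4.1, which is at least $1/2$ and less than $1$. Nor do we know whether it equals $1$ for normal means in dimension two or more.

## Appendix A. The weighted sum in Lemma 2.2 is nonnegative

Since $x_jd_j\ge0$ for all $j$, we have $\Gamma(0)\ge0$. The statement is unchanged when $\mu$ and all the $x_j$ change sign. It is therefore enough to prove that

$$\sum_{i\in I}r_i\,\Gamma(x_i)\ge0,\qquad\text{where } I=\{i:x_i>0\},\quad r_i=g(x_i)^{4/3}.$$

Assume that $I$ is not empty, and label it so that $x_i$ is nondecreasing in $i$. Let $K=\{k:x_k<0\}$, and for $k\in K$ write $\alpha_k=-x_k$ and $m_k=-d_k$. Put

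$$M=\sum_{j\in I}d_j=\sum_{k\in K}m_k,\qquad D=\sum_{j\in I}x_jd_j,\qquad \Gamma_0(x)=D^2-\sum_{j\in I}(x_j-x)^2d_j^2 .$$

Expanding $\Gamma$ and using $(\sum_k\alpha_km_k)^2\ge\sum_k\alpha_k^2m_k^2$, we obtain

$$\Gamma(x)\ge\sum_{k\in K}\frac{m_k}{M}\Big\{\Gamma_0(x)+M\big[2\alpha_kD-(x^2+2\alpha_kx)m_k\big]\Big\}.$$

Fix $k\in K$, and write $\alpha=\alpha_k$ and $m=m_k$. From now on all sums run over $I$. It remains to show that

$$\sum_ir_i\Big\{\Gamma_0(x_i)+M\big[2\alpha D-(x_i^2+2\alpha x_i)m\big]\Big\}\ge0. \tag{8}$$

We distinguish two cases according to the behavior of

$$f(x)=\frac{(x+\alpha)\,g(x)^{1/3}}{s(x)},\qquad x>0 .$$

**Case 1: $f(x_i)$ is nonincreasing in $i\in I$.** Since $m\le M$, it is enough to prove (8) with $M$ in place of $m$. Substituting $D=x_iM+\sum_j(x_j-x_i)d_j$, the expression in braces becomes

$$2M(x_i+\alpha)\sum_j(x_j-x_i)d_j+\sum_{j\ne l}(x_j-x_i)(x_l-x_i)d_jd_l .$$

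Write $r_i=d_ih_i$, where $h_i=f(x_i)/(x_i+\alpha)$ is positive and nonincreasing in $i$. The first part contributes to (8)

$$M\sum_{i,j}d_id_j\big(f(x_i)-f(x_j)\big)(x_j-x_i)\ge0 .$$

The second part contributes, as in Schur's inequality,

$$2\sum_{i<j<l}d_id_jd_l\Big\{(x_j-x_i)\big[h_i(x_l-x_i)-h_j(x_l-x_j)\big]+h_l(x_l-x_i)(x_l-x_j)\Big\}\ge0 .$$

**Case 2: $f(x_i)<f(x_j)$ for some $i<j$ in $I$.** Here we show that $m$ is small. Let $z$ minimize $f$ on $[x_i,x_j]$. Then $z<x_j$, $f'(z)\ge0$ and $f(z)<f(x_j)$. The function $(x+\alpha)/s(x)$ is decreasing on $(0,\infty)$, so $g(z)<g(x_j)$. Let $x_*$ maximize $g$ among the points indexed by $I$, and put $g_*=g(x_*)$. Then $g_*>g(z)$.

Set $\omega=\alpha\kappa\coth\kappa z$, and note that $\omega\ge\max(\alpha\kappa,\alpha/z)$. Since $\kappa z\coth\kappa z\ge1$, the inequality $(\log f)'(z)\ge0$ gives

$$\frac23(\mu-z)\ge\kappa\coth\kappa z-\frac1{z+\alpha}\ge\frac{\omega}{z+\alpha}.$$

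In particular $z<\mu$. As $g$ increases up to $\mu$, it follows that $x_*>z$. Moreover,

$$\log\frac{g(z)}{g(-\alpha)}=(z+\alpha)(2\mu-z+\alpha)\ge2(z+\alpha)(\mu-z)\ge3\omega .$$

Together with $s(\alpha)\le\alpha e^{\kappa\alpha}\le\alpha e^{\omega}$, this yields

$$m=g(-\alpha)s(\alpha)\le\alpha g_*e^{-2\omega}. \tag{9}$$

Let $\langle\cdot\rangle$ denote the average over $I$ with weights proportional to $r_i$. We have $r_i\le g_*^{1/3}g(x_i)$, $\sum_ir_i\ge g_*^{4/3}$ and $s(x)\ge x$ for $x>0$. Hence $\langle x^2\rangle\le D/g_*$. Also $D\ge g_*x_*^2\ge g_*z^2$, so

$$\langle x\rangle\le(D/g_*)^{1/2}\le\frac{D}{g_*z}.$$

By (9),

$$m\,\langle x^2+2\alpha x\rangle\le\alpha D\,e^{-2\omega}\Big(1+\frac{2\alpha}z\Big)\le\alpha D\,e^{-2\omega}(1+2\omega)\le\alpha D .$$

Thus the square brackets in (8) have a nonnegative weighted sum.

Finally we check that $\sum_ir_i\Gamma_0(x_i)\ge0$. Write $e_j=x_jd_j$. We have $(x_j-x_i)^2\le x_j^2$ for $j\ge i$, and $(x_j-x_i)^2\le x_i^2$ for $j<i$. Therefore

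$$\Gamma_0(x_i)\ge2\sum_{j<l}e_je_l-\sum_{j:\,j<i}x_i^2d_j^2 .$$

Since $s(x)/x$ is increasing on $(0,\infty)$, for $j<i$,

$$r_ix_i^2d_j^2=e_ie_j\,r_i\,\frac{x_id_j}{x_jd_i}\le e_ie_j\,g(x_i)^{1/3}g(x_j)\le e_ie_j\,g_*^{4/3}.$$

Consequently,

$$\sum_ir_i\Gamma_0(x_i)\ge\Big(2\sum_ir_i-g_*^{4/3}\Big)\sum_{j<l}e_je_l\ge0 .$$

This proves (8) in Case 2, and with it the lemma. $\square$

## References

Buja, A., Logan, B. F., Reeds, J. A. and Shepp, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.* **22** 406–438.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* **57** 266–275.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57** 2371–2385.

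Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39** 325–346.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hannan, J. and Huang, J. S. (1972). Equivariant procedures in the compound decision problem with finite state component problem. *Ann. Math. Statist.* **43** 102–112.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* **26** 37–51.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. In *Proc. ACM-SIAM Symp. Discrete Algorithms*. arXiv:2107.05567.

Liang, Y. and Han, Y. (2026). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, version of September 2026.

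Ritov, Y. (2023). No need for an oracle: the nonparametric maximum likelihood decision in the compound decision problem is minimax. arXiv:2309.11401.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*

Schwengber, L. R. and Oliveira, R. I. (2024). Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469.

Slepian, D. (1965). Permutation modulation. *Proc. IEEE* **53** 228–236.

Weinstein, A. (2021). On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.

Weinstein, E. and Weiss, A. J. (1988). A general class of lower bounds in parameter estimation. *IEEE Trans. Inform. Theory* **34** 338–342.
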